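# Negative Probabilities and the Sample Complexity of Decision Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision calibration allows decision makers to respond to a prediction as though it were correct. For nonlinear losses in a reproducing kernel Hilbert space, Tang, Wu, Wu and Zhang (2025) achieve it with a dimension-free number of samples, provided that best responses are smoothed. Their predictions are weighted sums of outcomes, and the weights can be negative. We ask whether negative weights are ever needed.

We show that under exact best responses they make the difference between polynomial and exponential sample complexity. The task is to make a given predictor $\epsilon$-decision calibrated for a fixed number of actions, while raising the mean squared error of each loss estimate by at most $\epsilon^2$. If predictions must be probability distributions, this takes $\exp(\Theta(1/\epsilon^2))$ samples, which is also enough for full calibration. If the weights sum to one and their absolute values sum to at most $\Lambda$, the exponent becomes $1/(\Lambda\epsilon)^2$, up to logarithmic terms. Polynomially many samples suffice if and only if $\Lambda=\Omega(1/\epsilon)$. The upper bounds are dimension-free and hold for every bounded kernel. The lower bounds hold for the exponential kernel used to represent Cobb–Douglas losses.

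## 1 Introduction

A single predictor often serves many decision makers with different losses. Full calibration lets all of them trust it, but is very costly in high dimension. *Decision calibration* (Zhao et al., 2021) requires unbiasedness only on the events where a given action is a best response. This is enough to ensure that no decision maker gains by acting on someone else's loss function.

Tang et al. (2025) extend decision calibration to nonlinear losses that lie in a reproducing kernel Hilbert space (RKHS). At a context $x$, their predictor estimates the loss of action $a$ by
$$f(x,a,\ell)=\sum_i\alpha_i(x)\,\ell(a,y_i),$$
where the $y_i$ are stored outcomes. They prove that auditing under exact best responses requires a number of samples that grows with the feature dimension. They then give a dimension-free algorithm for quantal (softmax) responses.

The displayed formula resembles an expectation, but the weights $\alpha_i(x)$ can be negative. This matters to the decision maker. A nonnegative loss can receive a negative estimate, and the best response can be an action that is worse than another action under every outcome. Moreover, changing the loss by $\delta$ in the uniform norm can move the estimate by $\delta\sum_i|\alpha_i(x)|$. One would prefer a *coherent* predictor, whose weights form a probability distribution.

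*Can a decision-calibrated predictor be required to be coherent, and if not, how much negative weight does it need?* Under quantal responses coherence costs no extra samples (Remark 6.1). We determine its cost under exact best responses.

### 1.1 Our Results and Techniques

We say that a predictor has *mass* $\Lambda$ if $\sum_i\alpha_i(x)=1$ and $\sum_i|\alpha_i(x)|\le\Lambda$. Mass $1$ is coherence. Since a constant predictor can be coherent and calibrated, we also ask that an initial predictor $p_0$ be preserved. The output is *$\tau$-accurate* if no loss estimate has mean squared error more than $\tau$ above its error under $p_0$.

Our first result is that, for coherent predictors, decision calibration loses its statistical advantage over full calibration.

**Theorem 1.1** (Informal Statement of Theorems 4.1 and 6.2). *Fix $\epsilon<1/128$. Finding a coherent, $\tau$-accurate, $\epsilon$-decision-calibrated predictor requires $e^{\Omega(1/\tau)}$ samples, even with two actions and randomized predictions. With $e^{O(1/\tau)}$ samples, a randomized coherent predictor can be made $\tau$-accurate and fully $\epsilon$-calibrated.*

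This is a lower bound on learning, so it applies whether or not the algorithm audits. We place the outcomes near exponentially many almost orthogonal vectors. A distribution whose mean is close to one of these vectors must put substantial weight on outcomes correlated with that vector. A nonlinear loss can detect this weight, and so can condition on an arbitrary subset of the vectors. The predictor must then be unbiased on all such subsets, which requires seeing a good fraction of the vectors.

Signed weights escape this argument, because they can express all of the vectors through a few common outcomes.

**Theorem 1.2** (Informal Statement of Theorem 6.1). *Let $\eta=\min\{\tau,\epsilon^2/|\mathcal A|\}$. For every bounded kernel and every $\Lambda\ge1$, a deterministic, $\tau$-accurate, $\epsilon$-decision-calibrated predictor of mass $\Lambda$ can be learned from*
$$\mathrm{poly}(1/\eta)\cdot\exp\big(O(\log(2\Lambda)/(\Lambda^2\eta))\big)$$
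*samples.*

The main step is geometric. We show that signed combinations of a few randomly sampled outcomes approximate the Bayes predictor for all losses at once. Predictions built from these outcomes lie in a low-dimensional space, where exact best responses can be audited. The algorithm never audits the calibration of $p_0$, so the auditing lower bound of Tang et al. does not apply to it.

The lower bound extends to every $\Lambda$, and the two bounds nearly match.

**Theorem 1.3** (Informal Statement of Corollary 6.1). *For a fixed number of actions and $\tau=\epsilon^2$, the logarithm of the sample complexity at mass $\Lambda$ is $1/(\Lambda\epsilon)^2$, up to a factor $O(\log 2\Lambda)$ and an additive $O(\log(1/\epsilon))$. The sample complexity is polynomial if and only if $\Lambda=\Omega(1/\epsilon)$.*

Our results concern samples. We do not optimize the polynomial factors or claim efficient running time.

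## 2 Related Work

**Calibration and Decision Making.** The closest work is Tang et al. (2025), whose model we use. Their dimension-free guarantee is for quantal responses, and their lower bound is for auditing. Guarantees for exact best responses (Zhao et al., 2021), and for nonlinear losses through finite bases (Gopalan et al., 2024b; Lu et al., 2025), depend on the feature dimension. Hiding random signs in the outcomes, as we do, is an idea from the auditing lower bounds of Gopalan et al. (2024a) and Tang et al. Our patching loop follows Hébert-Johnson et al. (2018) and Gopalan et al. (2022). Sharp rates are known for scalar multicalibration (Collina et al., 2026) and scalar online recalibration (Hu et al., 2026).

**Improper Forecasts.** Coherence in our sense goes back to de Finetti (1937). Frongillo et al. (2026, Appendix G) show that predictions outside the simplex slightly improve the dependence on the number of classes in their U-calibration bounds. We are not aware of an earlier exponential separation between coherent and signed predictors for decision calibration.

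**Convex Approximation.** Barvinok (2014) approximates a symmetric convex body in $\mathbb R^d$ within a large factor by a polytope with few vertices. Alon (2009) bounds the rank of perturbed identity matrices using entrywise powers, and a recent preprint (arXiv:2612.14876) obtains polytope approximations from a triangular version of this bound. Our Lemma 5.1 adapts Alon's method to Hilbert space, where the matrix need not have low rank. Sampling outcomes to span the predictions is in the spirit of the Nyström method. Section 6.3 uses the projection and rounding ideas developed for covariance loss by Boedihardjo et al. (2024) and Jain et al. (2022).

## 3 Preliminaries

**Notations.** Let $\mathcal D$ be a distribution on $\mathcal X\times\mathcal Y$, where $\mathcal Y$ is a compact convex subset of a Euclidean space. Let $\mathcal H$ be the RKHS of a continuous kernel on $\mathcal Y$. Its feature map $\phi$ satisfies $r(y)=\langle r,\phi(y)\rangle$, and we normalize so that $\|\phi(y)\|\le1$. Write $\mu(x)=\mathbb E[\phi(y)\mid x]$. The letters $c$ and $C$ denote positive absolute constants unless stated otherwise.

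### 3.1 Loss Estimators and Decision Calibration

Fix a finite action set $\mathcal A$ with $|\mathcal A|\ge2$. The class $\mathcal L$ contains all losses $\ell$ for which each $r_\ell(a):=\ell(a,\cdot)$ lies in the unit ball of $\mathcal H$. A predictor $p:\mathcal X\to\mathcal H$ gives the loss estimator $f_p(x,a,\ell)=\langle r_\ell(a),p(x)\rangle$. A randomized predictor draws $p(x)$ independently of $y$ given $x$, and expectations then include this draw.

The best response to a prediction $v$ is $k_\ell(v)=\arg\min_a\langle r_\ell(a),v\rangle$, with ties broken in a fixed order.

**Definition 3.1** (Decision Calibration and Type Regret). Let
$$G_{\ell,\ell'}(p)=\mathbb E\big\langle r_\ell(k_{\ell'}(p(x))),\ \phi(y)-p(x)\big\rangle .$$
The decision calibration error and the type regret of $p$ are
$$\mathrm{decCE}(p)=\sup_{\ell,\ell'\in\mathcal L}|G_{\ell,\ell'}(p)|,\qquad \mathrm{TR}(p)=\sup_{\ell,\ell'\in\mathcal L}\mathbb E\big[\ell(k_\ell(p(x)),y)-\ell(k_{\ell'}(p(x)),y)\big].$$

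Since $k_\ell$ minimizes the estimated loss, $\mathrm{TR}(p)\le2\,\mathrm{decCE}(p)$ (Tang et al., 2025, Proposition 3.1).

### 3.2 Mass and Coherence

**Definition 3.2** (Mass). For $Z\subseteq\mathcal Y$ and $\Lambda\ge1$, let $\mathcal C_\Lambda(Z)$ be the closure of the set of finite sums $\sum_i\alpha_i\phi(y_i)$ with $y_i\in Z$, $\sum_i\alpha_i=1$ and $\sum_i|\alpha_i|\le\Lambda$. A predictor has *mass $\Lambda$* if its values lie in $\mathcal C_\Lambda(\mathcal Y)$. It is *coherent* if it has mass $1$.

Let $Z$ be compact, and let $[\bar r-h,\bar r+h]$ be the smallest interval containing $r(Z)$. Then
$$\max_{v\in\mathcal C_\Lambda(Z)}\langle r,v\rangle=\bar r+\Lambda h.\tag{1}$$
Indeed, $\sum_i\alpha_i(r(y_i)-\bar r)\le\Lambda h$. Equality holds with weight $(1+\Lambda)/2$ on a maximizer of $r$ and weight $(1-\Lambda)/2$ on a minimizer.

The following form of de Finetti's argument explains what mass means to a decision maker.

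**Proposition 3.1.** *Suppose that $1\in\mathcal H$ and $\langle1,v\rangle=1$. Then $v\in\mathcal C_\Lambda(\mathcal Y)$ if and only if $|\langle r,v\rangle|\le\Lambda\|r\|_\infty$ for all $r\in\mathcal H$. Moreover, $v$ is coherent if and only if no best response to $v$ is strictly dominated by another action.*

*Proof.* Both forward implications follow from the definition and the compactness of $\mathcal Y$. If $v\notin\mathcal C_\Lambda(\mathcal Y)$, then separation and (1) give $r$ with $\langle r-\bar r,v\rangle>\Lambda\|r-\bar r\|_\infty$. When $\Lambda=1$, we can therefore choose $t$ with $\max_yr(y)<t<\langle r,v\rangle$. Offered the losses $r$ and $t$, suitably rescaled, the decision maker picks $t$, which is worse under every outcome. ∎

### 3.3 Accuracy of Loss Estimates

**Definition 3.3** (Accuracy). A predictor $p$ is *$\tau$-accurate* relative to $p_0$ if, for all $\|r\|\le1$,
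$$F_r(p):=\mathbb E\langle r,p(x)-\phi(y)\rangle^2-\mathbb E\langle r,p_0(x)-\phi(y)\rangle^2\le\tau .$$

For $r=r_\ell(a)$, this compares the mean squared errors of $f_p(x,a,\ell)$ and $f_{p_0}(x,a,\ell)$. Tang et al. instead prevent an increase in $\mathbb E\|p(x)-\phi(y)\|^2$, which is the sum of these errors over an orthonormal basis. Neither condition implies the other. Ours allows some slack, but protects each decision maker separately.

For $\epsilon,\tau\in(0,1)$, let $n(\Lambda,\epsilon,\tau)$ be the least $n$ with the following property. For every $\mathcal X$, $\mathcal Y$ and kernel, some algorithm takes any coherent $p_0$ and $n$ samples from any $\mathcal D$, and with probability at least $2/3$ returns a $\tau$-accurate predictor $p$ of mass $\Lambda$ with $\mathrm{decCE}(p)\le\epsilon$. The predictor may be randomized.

## 4 Lower Bound for Predictors of Small Mass

In this section $\mathcal Y$ lies in the unit ball of $\mathbb R^{d+1}$ and the kernel is $\exp(\langle y,y'\rangle-1)$. This is the Cobb–Douglas kernel of Tang et al., normalized. Its power series shows that $\mathcal H$ contains every polynomial, and that each coordinate function has norm at most $\sqrt e<2$.

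Let $N_\perp(d,\theta)$ be the largest number of unit vectors in $\mathbb R^d$ whose pairwise inner products lie in $[-\theta,\theta]$.

**Theorem 4.1.** *Let $\Lambda\ge1$ and $\epsilon<1/(128\Lambda)$, and suppose that $d:=\lfloor1/(256\tau)\rfloor\ge4000\Lambda^2$. Then*
$$n(\Lambda,\epsilon,\tau)\ \ge\ N_\perp\Big(d,\frac1{8\Lambda}\Big)^{1/2}\ \ge\ \exp\Big(c\max\Big\{\frac1{\Lambda^2\tau},\ \frac{\log(1/\tau)}{\Lambda\sqrt\tau}\Big\}\Big).$$
*The same bound holds if decision calibration is relaxed to $\mathrm{TR}(p)<1/(64\Lambda)$.*

The outcome space in this theorem is a polytope. For coherent predictors, the Euclidean ball is already hard.

**Theorem 4.2.** *Let $\mathcal Y$ be the unit ball of $\mathbb R^{d+1}$, with $d$ large. Any algorithm that returns, with probability at least $2/3$, a coherent $1/(256d)$-accurate predictor with $\mathrm{TR}(p)<2^{-16}$ needs $e^{cd}$ samples.*

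In contrast, Theorem 6.1 solves this problem at mass $\sqrt d$ with $\mathrm{poly}(d,|\mathcal A|)$ samples.

We now describe the hard instances. Write each outcome as $y=\frac12(z,b)$ with $z\in\mathbb R^d$ and $b\in\mathbb R$. The functions $z_j/4$ and $b/4$ lie in the unit ball of $\mathcal H$. Put $\theta=1/(8\Lambda)$. Suppose that $u_1,\dots,u_N$ are unit vectors, that $\mathcal Y$ contains all the points $\frac12(u_i,\pm1)$, and that for some $L\ge1$,
$$\sum_{i=1}^N\big(|\langle u_i,z\rangle|-\theta\big)_+\le L\qquad\text{throughout }\mathcal Y.\tag{2}$$
For $\sigma\in\{\pm1\}^N$, let $\mathcal D_\sigma$ draw $x$ uniformly from $[N]$ and set $y=\frac12(u_x,\sigma_x)$. The initial predictor is
$$p_0(x)=\tfrac12\phi\big(\tfrac12(u_x,1)\big)+\tfrac12\phi\big(\tfrac12(u_x,-1)\big).$$
It is coherent, does not depend on $\sigma$, and predicts $z$ exactly. Put $B=2L\Lambda$.

The first lemma shows that an accurate prediction of small mass reveals the context to a fixed family of polynomials.

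**Lemma 4.1.** *There are $g_1,\dots,g_N\in\mathcal H$, independent of $\sigma$, with the following properties.*

1. *Every $v\in\mathcal C_\Lambda(\mathcal Y)$ satisfies $\sum_j|\langle g_j,v\rangle|\le B$.*
2. *If $p$ has mass $\Lambda$ and is $1/(256d)$-accurate under some $\mathcal D_\sigma$, then $\mathbb E\langle g_x,p(x)\rangle\ge1/2$.*

*Proof.* Let $\psi(t)=\mathrm{sign}(t)(|t|-\theta)_+$, so that $|\psi(t)-t|\le\theta$. By the Stone–Weierstrass theorem, choose a polynomial $g_j$ within $\min\{\theta,1/N\}$ of $\psi(\langle u_j,z\rangle)$ on $\mathcal Y$. By (2), $\sum_j|g_j|\le L+1\le2L$ pointwise. Applying Proposition 3.1 to the signed sums $\sum_j\pm g_j$ gives the first claim.

For the second claim, let $\hat z(x)\in\mathbb R^d$ have coordinates $\langle z_j,p(x)\rangle$. Accuracy for the $d$ functions $z_j/4$ gives
$$\mathbb E\|\hat z(x)-u_x\|^2\le\frac{16d}{256d}=\frac1{16}.$$
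Hence $\mathbb E\langle u_x,\hat z(x)\rangle\ge3/4$. Since $\|g_x-\langle u_x,z\rangle\|_\infty\le2\theta$, Proposition 3.1 gives
$$\langle g_x,p(x)\rangle\ge\langle u_x,\hat z(x)\rangle-2\theta\Lambda=\langle u_x,\hat z(x)\rangle-\tfrac14 .$$
Taking expectations proves the claim. ∎

Next we use these polynomials to construct a profitable misreport.

**Lemma 4.2.** *Suppose that $N\ge1000B^2$, and consider an algorithm using $n\le\sqrt N$ samples. For some $\sigma$, the probability under $\mathcal D_\sigma$ that it returns a $1/(256d)$-accurate predictor of mass $\Lambda$ with $\mathrm{TR}(p)<1/(32B)$ is less than $1/2$.*

*Proof.* Note that $n\le N/(16B)$. Draw $\sigma$ uniformly, and condition on the sample and on the algorithm's coins. This fixes $p$ and the set $S$ of observed contexts. The signs outside $S$ remain independent and uniform.

Let $Q_{ij}=\mathbb E\langle g_j,p(i)\rangle$, with the expectation taken over the prediction. By Lemma 4.1, the algorithm has already failed unless $p$ has mass $\Lambda$ and
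$$\sum_j|Q_{ij}|\le B\ \text{ for all }i,\qquad \operatorname{Tr}Q\ge N/2 .$$
We assume these conditions. Consider the actions $a=\pm1$, with any further actions duplicating these, and the loss $\ell(a,y)=-ab/4$. This decision maker wants to guess $\sigma_x$.

*Truthful response.* Let $h_i=\mathbb E[k_\ell(p(i))]\in[-1,1]$. By Chebyshev's inequality, $\sum_{i\notin S}\sigma_ih_i\le N/(16B)$ except with probability $256B^2/N$. In that case,
$$\mathbb E[\sigma_xk_\ell(p(x))]\le\frac nN+\frac1{16B}\le\frac1{8B}.\tag{3}$$

*Misreport.* Let $g=\sum_j\sigma_jg_j$, so that $|\langle g,p(x)\rangle|\le B$. For $t\in[-B,B]$, let $\ell_t(a,y)=-\lambda a\,(g(y)-t)$, with $\lambda>0$ small enough that $\ell_t\in\mathcal L$. Since $\langle1,p(x)\rangle=1$, the best response for $\ell_t$ is $\mathrm{sign}(\langle g,p(x)\rangle-t)$, apart from ties. For uniform $t$, ties have probability zero, and
$$\mathbb E_t\,\mathbb E[\sigma_xk_{\ell_t}(p(x))]=\frac{\mathbb E[\sigma_x\langle g,p(x)\rangle]}{B}=\frac{\sigma^\top Q\sigma}{BN}.$$
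Let $W=\sum_{i\notin S}\sum_{j\ne i}Q_{ij}\sigma_i\sigma_j$. The rows in $S$ contribute at least $-nB$ to $\sigma^\top Q\sigma$. The diagonal entries outside $S$ contribute at least $N/2-nB$. Hence $\sigma^\top Q\sigma\ge3N/8+W$. Distinct monomials in the unobserved signs are orthogonal, so
$$\mathbb EW^2=\sum_{i\notin S}\Big(\sum_{j\in S}Q_{ij}\sigma_j\Big)^2+\sum_{\substack{i<j\\ i,j\notin S}}(Q_{ij}+Q_{ji})^2\le3NB^2 .$$
Thus $W\ge-N/8$ except with probability $192B^2/N$. In that case some $t$ satisfies
$$\mathbb E[\sigma_xk_{\ell_t}(p(x))]\ge\frac1{4B}.\tag{4}$$

Inequalities (3) and (4) hold together except with probability $448B^2/N<1/2$. They imply $\mathrm{TR}(p)\ge\frac14\big(\frac1{4B}-\frac1{8B}\big)=\frac1{32B}$. The success probability averaged over $\sigma$ is therefore less than $1/2$. ∎

*Proof of Theorem 4.1.* Take $N=N_\perp(d,\theta)$ almost orthogonal unit vectors $u_i$, and let $\mathcal Y$ be the convex hull of the points $\frac12(u_i,\pm1)$. Each $z$ is a convex combination $\sum_j\lambda_ju_j$, so $|\langle u_i,z\rangle|\le\lambda_i+\theta$. Hence (2) holds with $L=1$, and $B=2\Lambda$. Also $N\ge d\ge1000B^2$ and $\tau\le1/(256d)$. Lemma 4.2 and $\mathrm{TR}\le2\,\mathrm{decCE}$ give the first inequality.

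The second inequality follows from two standard constructions. Random sign vectors and Hoeffding's inequality give $N_\perp(d,\theta)\ge\lfloor e^{\theta^2d/4}\rfloor$. Following Kautz and Singleton (1964), take a prime $q\in[\sqrt d/2,\sqrt d]$ and all polynomials over $\mathbb F_q$ of degree at most $\lfloor\theta q\rfloor$. The normalized indicator vectors of their graphs lie in $\mathbb R^{q^2}$ and have pairwise inner products in $[0,\theta]$. Hence $N_\perp(d,\theta)\ge q^{\theta q}$. ∎

*Proof of Theorem 4.2.* Here $\Lambda=1$, $\theta=1/8$ and $\|z\|\le2$. Take $N=N_\perp(d,2^{-9})=e^{\Omega(d)}$ vectors. Suppose that $s$ of them satisfy $|\langle u_i,z\rangle|>1/8$. Their Gram matrix has norm at most $1+s/512$, so $s/64\le4(1+s/512)$ and $s\le512$. Thus (2) holds with $L=1024$, and Lemma 4.2 applies with $B=2^{11}$. ∎

The misreport $\ell_t$ may have very small stakes, because $\lambda$ may be tiny. An exact best response ignores this scale, whereas a quantal response does not. The true loss $\ell$, which measures the regret, has constant stakes.

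## 5 Approximation by Signed Combinations of Sampled Outcomes

We now construct a low-dimensional set of predictions of mass $\Lambda$ that contains a good approximation to $\mu$. Let $R\ge1$ be the absolute constant fixed in Appendix B. For a finite list $Z$ of outcomes, define the compact convex set
$$\mathcal C(Z)=\{v\in\mathcal C_\Lambda(Z):\|v\|\le R\}.$$
For $\kappa\in(0,1)$ and a sufficiently large constant $C$, put
$$N_0=(2/\kappa)^C\exp\Big(\frac{C\log(2\Lambda)}{\Lambda^2\kappa}\Big).$$

**Theorem 5.1.** *Let $Z$ consist of $O(N_0\kappa^{-3}\log(2/\delta))$ independent outcomes drawn from $\mathcal D$. With probability at least $1-\delta$, there is a predictor $p^*:\mathcal X\to\mathcal C(Z)$ such that*
$$\sup_{\|r\|\le1}\mathbb E\langle r,\mu(x)-p^*(x)\rangle^2\le6\kappa .$$

We first treat a fixed mixture of losses. Let $\mathcal M$ be the set of positive semidefinite operators of finite rank and trace at most $1$, and write $\|v\|_M^2=\langle v,Mv\rangle$. Given $M\in\mathcal M$, say that $Z$ *covers* $y$ if $\|\phi(y)-v\|_M^2\le\kappa$ for some $v\in\mathcal C(Z)$.

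**Lemma 5.1.** *Fix $M\in\mathcal M$. If no member of a list $y_1,\dots,y_N$ is covered by the other members, then $N\le N_0$.*

*Proof sketch.* Separating each point from the others gives a matrix with unit diagonal whose other entries are at most $1/\Lambda$ in absolute value. The large eigenvalues of $M$ contribute a part of rank $O(1/\kappa)$. We replace the remaining part by a Gaussian sketch of the same rank, and apply Alon's entrywise-power argument in expectation. The full proof is in Appendix B. ∎

*Proof of Theorem 5.1.* Let $b=\lceil N_0/\kappa\rceil$. Let $y$ and the entries of $Z'=(y_1,\dots,y_b)$ be independent outcomes.

*Step 1: a fixed $M$.* Among these $b+1$ outcomes, consider those not covered by the other $b$. They form a list as in Lemma 5.1, so there are at most $N_0$ of them. By exchangeability, $Z'$ fails to cover $y$ with probability at most $N_0/(b+1)\le\kappa$. We always have $\|\phi(y)-\phi(y_1)\|_M^2\le4$. Therefore
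$$\mathbb E\min_{v\in\mathcal C(Z')}\|\phi(y)-v\|_M^2\le5\kappa.\tag{5}$$

*Step 2: all $M$ at once.* Let $\mathcal S$ be the set of measurable maps $s$ with $s(y,Z')\in\mathcal C(Z')$ almost surely. It is a closed, bounded, convex subset of an $\mathcal H$-valued $L^2$ space, so it is weakly compact. The function $\mathbb E\|\phi(y)-s(y,Z')\|_M^2$ is linear in $M$. It is convex and continuous in $s$, and hence weakly lower semicontinuous.

The minimizer in (5) can be chosen measurably, by the measurable maximum theorem. Theorem A.4 therefore gives a single $s\in\mathcal S$ whose value is at most $5\kappa$ for every $M\in\mathcal M$. Define the operator
$$\Gamma(Z')=\mathbb E_y\big[(\phi(y)-s(y,Z'))^{\otimes2}\big].$$
Taking $M=r\otimes r$ shows that $\|\mathbb E\,\Gamma(Z')\|_{\mathrm{op}}\le5\kappa$.

*Step 3: fixing the sample.* Split $Z$ into $J=O(\kappa^{-2}\log(2/\delta))$ blocks $Z_1,\dots,Z_J$ of size $b$. The operators $\Gamma(Z_j)$ are independent and have Hilbert–Schmidt norm at most $(1+R)^2$. By Theorem A.1, their average has operator norm at most $6\kappa$ with probability at least $1-\delta$.

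Let $p^*(x)=\mathbb E\big[\frac1J\sum_js(y,Z_j)\mid x\big]$. By convexity, $p^*(x)\in\mathcal C(Z)$. By Jensen's inequality, for $\|r\|\le1$,
$$\mathbb E\langle r,\mu(x)-p^*(x)\rangle^2\le\frac1J\sum_j\langle r,\Gamma(Z_j)r\rangle\le6\kappa .\qquad∎$$

## 6 Algorithms for Decision Calibration with Bounded Mass

The algorithm does not need to find $p^*$. It patches a predictor within $\mathcal C(Z)$, and $p^*$ serves only to bound the number of patches. Throughout Sections 6.1 and 6.2, let $\eta=\min\{\tau,\epsilon^2/|\mathcal A|\}$.

### 6.1 Auditing Low-Dimensional Predictors

Write $\hat G$ and $\hat F$ for the empirical versions of $G$ and $F$.

**Lemma 6.1.** *Let $p$ be a fixed predictor with values of norm at most $R$ in a subspace of dimension $m$, and let $\|p_0(x)\|\le1$. With $\mathrm{poly}(m,1/\eta,\log(1/\delta))$ samples, with probability at least $1-\delta$,*
$$\sup_{\ell,\ell'}|\hat G_{\ell,\ell'}(p)-G_{\ell,\ell'}(p)|\le\epsilon/4,\qquad\sup_{\|r\|\le1}|\hat F_r(p)-F_r(p)|\le\tau/4 .$$

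*Proof.* The quantity $F_r(p)$ is the quadratic form at $r$ of the mean of $(p-\phi(y))^{\otimes2}-(p_0-\phi(y))^{\otimes2}$. This operator has bounded Hilbert–Schmidt norm, so Theorem A.1 gives the second bound.

For the first bound, write
$$G_{\ell,\ell'}(p)=\sum_a\big\langle r_\ell(a),\ \mathbb E[(\phi(y)-p(x))\mathbf 1\{k_{\ell'}(p(x))=a\}]\big\rangle .$$
Each event is an intersection of $|\mathcal A|-1$ open or closed halfspaces through the origin of an $m$-dimensional space. By Sauer's lemma, these events pick out at most $(2(n+1)^m)^{|\mathcal A|}$ subsets of $n$ points. Symmetrize, apply Theorem A.1 to the Rademacher sum for each subset, and take a union bound. Together with McDiarmid's inequality, this bounds the error of all the vector means simultaneously by
$$O\Big(\sqrt{\big(|\mathcal A|\,m\log(n+1)+\log(1/\delta)\big)/n}\Big).$$
It suffices to make this at most $\epsilon/(4|\mathcal A|)$. ∎

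### 6.2 Patching within a Convex Set

**Algorithm 1** (`BoundedMassDeCal`)

*Input:* an initial predictor $p_0$, a closed convex set $\mathcal C$, and tolerances $\epsilon,\tau$.

1. Let $p$ be any constant predictor with value in $\mathcal C$. Set $\xi=\eta/(8(1+R)^2)$.
2. Draw a fresh sample as in Lemma 6.1.
3. If $\hat G_{\ell,\ell'}(p)>3\epsilon/4$ for some $\ell,\ell'\in\mathcal L$, set $w(x)=r_\ell(k_{\ell'}(p(x)))$.
4. Otherwise, if $\hat F_r(p)>3\tau/4$ for some $\|r\|\le1$, set $w(x)=\langle r,p_0(x)-p(x)\rangle\,r$.
5. If neither test finds a violation, return $p$.
6. Replace $p(x)$ by the projection of $p(x)+\xi w(x)$ onto $\mathcal C$, and go to line 2.

**Lemma 6.2.** *Let $\|p_0(x)\|\le1$, and let $\mathcal C$ consist of vectors of norm at most $R$ in a subspace of dimension $m$. Suppose that some $p^*:\mathcal X\to\mathcal C$ satisfies*
$$\sup_{\|r\|\le1}\mathbb E\langle r,\mu-p^*\rangle^2\le\eta/16 .$$
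*Then, with probability at least $1-\delta$, Algorithm 1 uses $\mathrm{poly}(m,1/\eta,\log(1/\delta))$ samples and returns a $\tau$-accurate predictor $p:\mathcal X\to\mathcal C$ with $\mathrm{decCE}(p)\le\epsilon$.*

*Proof.* Let $T=\lceil32R^2/(\xi\eta)\rceil+1=O(\eta^{-2})$. By a union bound, we may assume that the conclusion of Lemma 6.1 holds in each of the first $T$ rounds. Since $\mathcal L$ is closed under negation, any predictor returned in these rounds has both required properties.

We claim that every update satisfies
$$\mathbb E\langle w,p^*-p\rangle\ge\eta/8.\tag{6}$$
For an update from line 3, we have $\mathbb E\langle w,\mu-p\rangle=G_{\ell,\ell'}(p)>\epsilon/2$. Two applications of the Cauchy–Schwarz inequality give
$$|\mathbb E\langle w,\mu-p^*\rangle|\le\sum_a\sqrt{\Pr[k_{\ell'}(p(x))=a]\cdot\eta/16}\le\frac{\sqrt{|\mathcal A|\eta}}4\le\frac\epsilon4 .$$
Subtracting proves (6).

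For an update from line 4, put $\Delta=\langle r,p_0-p\rangle$. Then
$$\begin{aligned}\tau/2<F_r(p)&=\mathbb E\big[2\Delta\langle r,\mu-p\rangle-\Delta^2\big]\\&=2\,\mathbb E\langle w,p^*-p\rangle+\mathbb E\big[2\Delta\langle r,\mu-p^*\rangle-\Delta^2\big]\\&\le2\,\mathbb E\langle w,p^*-p\rangle+\mathbb E\langle r,\mu-p^*\rangle^2 .\end{aligned}$$
The last term is at most $\tau/16$, which again proves (6).

In both cases $\|w(x)\|\le1+R$. Projection onto $\mathcal C$ does not increase the distance to $p^*(x)$. Each update therefore lowers $\mathbb E\|p-p^*\|^2$ by at least $\xi\eta/4-\xi^2(1+R)^2=\xi\eta/8$. This quantity starts at no more than $4R^2$, so the algorithm stops within $T$ rounds. ∎

**Theorem 6.1.** *For every kernel, every $\Lambda\ge1$ and every $p_0$ with $\|p_0(x)\|\le1$, there is an algorithm using*
$$\mathrm{poly}\big(1/\eta,\log(1/\delta)\big)\cdot\exp\Big(\frac{C\log(2\Lambda)}{\Lambda^2\eta}\Big)$$
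*samples that, with probability at least $1-\delta$, returns a deterministic $\tau$-accurate predictor $p$ of mass $\Lambda$ with $\mathrm{decCE}(p)\le\epsilon$. Every prediction is a combination of sampled outcomes and has norm at most $R$.*

*Proof.* Draw $Z$ as in Theorem 5.1, with $\kappa=\eta/96$ and failure probability $\delta/2$. Run Algorithm 1 on $\mathcal C(Z)$, and apply Lemma 6.2 with $m\le|Z|$ and failure probability $\delta/2$. ∎

**Corollary 6.1.** *Fix $|\mathcal A|\ge2$ and let $t=1/(\Lambda\epsilon)$. With constants depending only on $|\mathcal A|$,*
$$c\max\{t^2,\ t\log(1/\epsilon)\}\ \le\ \log n(\Lambda,\epsilon,\epsilon^2)\ \le\ C\big(t^2\log(2\Lambda)+\log(2/\epsilon)\big).$$
*The upper bound always holds, and the lower bound holds when $t\ge1024$. In particular, as $\epsilon\to0$, the sample complexity is polynomial in $1/\epsilon$ if and only if $\Lambda=\Omega(1/\epsilon)$.*

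*Proof.* The upper bound is Theorem 6.1. If $t\ge1024$, then $\epsilon<1/(128\Lambda)$ and $\lfloor1/(256\epsilon^2)\rfloor\ge4096\Lambda^2-1$, so Theorem 4.1 applies. If $t$ stays bounded, the upper bound is $O(\log(1/\epsilon))$. If $t$ is unbounded, the lower bound is not $O(\log(1/\epsilon))$. ∎

The remaining factor $\log(2\Lambda)$ also separates the random construction of almost orthogonal vectors from Alon's upper bound on their number. By Theorem 4.1, removing it from our upper bound would improve Alon's bound on $N_\perp(d,\theta)$.

**Remark 6.1** (Quantal Responses). For quantal responses with inverse temperature $\beta$, run Algorithm 1 with $\mathcal C=\mathcal C_1(\mathcal Y)$, averaging $w$ over the random action in line 3. Take $p^*=\mu$, and replace the first bound of Lemma 6.1 by the dimension-free uniform convergence theorem of Tang et al. (2025, Theorem 5.1). The proof of Lemma 6.2 then gives a coherent predictor from $\mathrm{poly}(\beta,1/\eta)$ samples.

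### 6.3 Full Calibration for Coherent Predictors

Finally, we show that the samples needed for coherent decision calibration also suffice for full calibration, up to the constant in the exponent.

**Theorem 6.2.** *With $e^{O(1/\tau)}/\epsilon^2$ samples, one can find, with probability at least $2/3$, a randomized coherent $\tau$-accurate predictor $p$ with*
$$\mathbb E\big\|\mathbb E[\phi(y)\mid p(x)]-p(x)\big\|\le\epsilon .$$
*In particular, $\mathrm{decCE}(p)\le\epsilon$ for every number of actions.*

*Proof.* We proceed in three steps, each of which fails with probability at most $1/10$.

*Step 1: projection.* Put $\kappa=\tau/64$. By Theorem A.1, the empirical second moment of $\phi(y)$ on $O(\kappa^{-2})$ samples is within $\kappa$ of the true one in operator norm. Let $V$ be spanned by its eigenvectors with eigenvalue above $\kappa$, and let $\Pi$ be the projection onto $V$. Then $\dim V\le64/\tau$, and for $\|r\|\le1$,
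$$\mathbb E\langle r,\mu-\Pi\mu\rangle^2\le\mathbb E\langle r,(I-\Pi)\phi(y)\rangle^2\le2\kappa=\tau/32 .$$

*Step 2: patching and rounding.* Run Algorithm 1 on the unit ball of $V$, omitting line 3, with accuracy tolerance and $\eta$ both equal to $\tau/2$. The proof of Lemma 6.2, with $p^*=\Pi\mu$, gives a $(\tau/2)$-accurate predictor with values in this ball.

In an orthonormal basis of $V$, round each coordinate independently and without bias to an adjacent multiple of $\sqrt\tau$. Call the result $\tilde p$. Rounding adds variance at most $\tau/4$ in every unit direction, so $\tilde p$ is $(3\tau/4)$-accurate. Also $\|\tilde p\|\le1+\sqrt{\tau\dim V}\le9$. The integer vector $\zeta=\tilde p/\sqrt\tau$ thus satisfies $\|\zeta\|_1\le\|\zeta\|_2^2\le81/\tau$. Hence $\tilde p$ takes at most $N=e^{O(1/\tau)}$ values.

*Step 3: binning.* Let $\nu(v)=\mathbb E[\phi(y)\mid\tilde p=v]$. Among $n$ fresh samples, suppose that $n_v$ have $\tilde p=v$, and let $\hat\nu(v)$ be their average feature vector. If $n_v=0$, let $\hat\nu(v)$ be any $\phi(y)$. Since $n_v$ is binomial, $\mathbb E[1/(n_v+1)]\le1/(n\Pr[\tilde p=v])$. Therefore
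$$\mathbb E\|\hat\nu(\tilde p)-\nu(\tilde p)\|^2\le\sum_v\Pr[\tilde p=v]\ \mathbb E\frac4{n_v+1}\le\frac{4N}n .$$
Take $n\ge40N/\min\{\tau/4,\epsilon^2\}$. By Markov's inequality, with probability at least $9/10$ the mean squared error of the realized $\hat\nu$ is at most $\min\{\tau/4,\epsilon^2\}$.

The predictor $p=\hat\nu(\tilde p)$ is coherent, and Jensen's inequality bounds its calibration error by $\epsilon$. In each unit direction, its squared error is that of $\nu(\tilde p)$ plus at most $\tau/4$. The conditional mean $\nu(\tilde p)$ has no larger squared error than $\tilde p$, so $p$ is $\tau$-accurate. ∎

## A Useful Lemmas

**Theorem A.1** (Hoeffding's Inequality in Hilbert Space; Pinelis, 1994). *Let $X_1,\dots,X_n$ be independent random elements of a separable Hilbert space with $\|X_i\|\le b$. With probability at least $1-\delta$, their average is within $2b\sqrt{2\log(2/\delta)/n}$ of its mean.*

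**Theorem A.2** (Sudakov Minoration; Vershynin, 2018, Theorem 7.4.1). *Let $X_1,\dots,X_N$ be centered and jointly Gaussian, with $\mathbb E(X_i-X_j)^2\ge\kappa$ for $i\ne j$. Then $\mathbb E\max_iX_i\ge c\sqrt{\kappa\log N}$.*

**Theorem A.3** (Gaussian Sketches). *There is an absolute constant $C_0\ge1$ with the following property. For vectors $u,v$ in a Euclidean space, independent standard Gaussian vectors $g_1,\dots,g_q$, and $1\le k\le q$,*
$$\Big\|\frac1q\sum_{l=1}^q\langle u,g_l\rangle\langle v,g_l\rangle-\langle u,v\rangle\Big\|_{L^{2k}}\le C_0\|u\|\|v\|\sqrt{k/q}.$$

This is the moment form of Bernstein's inequality for products of Gaussians (Vershynin, 2018, Lemma 2.7.7 and Theorem 2.8.1).

**Theorem A.4** (Minimax; Fan, 1953). *Let $\mathcal S$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal M$ be convex. If $\Phi(s,M)$ is convex and lower semicontinuous in $s$ and concave in $M$, then $\min_s\sup_M\Phi=\sup_M\min_s\Phi$.*

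## B Proof of Lemma 5.1

Set $\gamma=1/(10C_0)$ and $R=1+2/\gamma$. We may assume that $N\ge2$. Write $Z_{-i}$ for the list with $y_i$ removed.

**The case $\Lambda<20$.** For $j\ne i$ we have $\phi(y_j)\in\mathcal C(Z_{-i})$, so $\|\phi(y_i)-\phi(y_j)\|_M^2>\kappa$. Let $g$ be a centered Gaussian vector with covariance $M$. Theorem A.2 gives
$$c\sqrt{\kappa\log N}\le\mathbb E\max_i\langle g,\phi(y_i)\rangle\le\mathbb E\|g\|\le1 .$$
Hence $\log N=O(1/\kappa)$, which suffices.

**The case $\Lambda\ge20$.** Let $q=\lceil2/(\gamma^2\kappa)\rceil\ge200$ and $M'=M+I/q$.

*Step 1: separation.* Suppose that some $v\in\mathcal C_\Lambda(Z_{-i})$ had $\|\phi(y_i)-v\|_{M'}^2\le\kappa$. Then $\|v\|\le1+\sqrt{q\kappa}\le R$, so $Z_{-i}$ would cover $y_i$. Therefore the compact convex set
$$\{M'^{1/2}(\phi(y_i)-v):v\in\mathcal C_\Lambda(Z_{-i})\}$$
has distance more than $\sqrt\kappa$ from the origin. Let $w_i$ be the unit vector in the direction of its nearest point, and put $r_i=M'^{1/2}w_i$. Then $\langle r_i,\phi(y_i)-v\rangle>\sqrt\kappa$ for all $v\in\mathcal C_\Lambda(Z_{-i})$.

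Let $[\bar r_i-h_i,\bar r_i+h_i]$ be the smallest interval containing $r_i(Z_{-i})$. By (1),
$$t_i:=r_i(y_i)-\bar r_i>\Lambda h_i+\sqrt\kappa .$$
The matrix $A_{ij}=(r_i(y_j)-\bar r_i)/t_i$ thus has $A_{ii}=1$ and $|A_{ij}|\le1/\Lambda$ for $i\ne j$.

*Step 2: reducing the rank.* Let $P$ project onto the eigenvectors of $M$ with eigenvalue above $1/q$. Since $\operatorname{Tr}M\le1$, the rank of $P$ is at most $q-1$. Write
$$A_{ij}=H_{ij}+\langle a_i,\phi(y_j)\rangle,\qquad H_{ij}=\frac{\langle Pr_i,\phi(y_j)\rangle-\bar r_i}{t_i},\qquad a_i=\frac{(I-P)r_i}{t_i}.$$
The matrix $H$ has rank at most $q$. On the range of $I-P$, the operator $M'$ has norm at most $2/q$. Hence $\|a_i\|\le\sqrt{2/(q\kappa)}\le\gamma$.

Take independent standard Gaussian vectors $g_1,\dots,g_q$ in the span of all the $a_i$ and $\phi(y_j)$, and set
$$A'_{ij}=H_{ij}+\frac1q\sum_{l=1}^q\langle a_i,g_l\rangle\langle\phi(y_j),g_l\rangle .$$
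Then $\mathbb EA'=A$, and $A'$ has rank at most $2q$.

Let $k=2\lceil50q/\Lambda^2\rceil$. This integer is even, and it satisfies $k\le q/4+2\le q$ and $1/\Lambda\le\frac1{10}\sqrt{k/q}$. Theorem A.3 gives
$$\|A'_{ii}\|_{L^{2k}}\le1.1,\qquad\|A'_{ij}\|_{L^{2k}}\le\tfrac15\sqrt{k/q}\quad(i\ne j).$$

*Step 3: entrywise powers.* Let $T_{ij}=(A'_{ij})^k$. Counting monomials of degree $k$ in $2q$ variables gives
$$\operatorname{rank}T\le\binom{2q+k-1}k\le(3eq/k)^k .$$
Since $k$ is even, Jensen's inequality gives $\mathbb E\operatorname{Tr}T\ge N$. Every real square matrix satisfies $(\operatorname{Tr}T)^2\le\operatorname{rank}(T)\|T\|_F^2$. Taking expectations,
$$N^2\le\Big(\frac{3eq}k\Big)^k\Big(1.21^kN+\Big(\frac k{25q}\Big)^kN^2\Big)\le\Big(\frac{10q}k\Big)^kN+\frac{N^2}2 .$$
Hence $N\le2(10q/k)^k$. Finally, $k\le100q/\Lambda^2+2$ and $10q/k\le\min\{\Lambda^2,5q\}$, so
$$\log N\le\log2+\frac{200\,q\log\Lambda}{\Lambda^2}+2\log(5q).$$
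Since $q=O(1/\kappa)$, this proves $N\le N_0$. ∎
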